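# Exact stability of the knots in semiparametric additive isotonic regression

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62G08, 62G15, 62G20

**Keywords:** Empirical likelihood; Isotonic regression; Knots; Oracle property; Semiparametric additive model

**Abstract.** We ask how the fitted step functions in the semiparametric additive isotonic model depend on the regression parameter. With probability tending to one, not a single knot moves while the parameter ranges over a ball around its true value whose radius is $n^{-1/3}$ divided by a power of $\log n$. This is proved for a fixed number of Lipschitz components, possibly dependent covariates obeying regularity conditions, and independent errors with a smooth light-tailed density. Suppose also that one component has slope bounded away from zero and that its covariate has a smooth positive conditional density. Then the radius is sharp up to logarithms, and the probability that estimating the parameter changes any knot is $n^{-1/6+o(1)}$. As an application, chi-squared calibrated empirical likelihood regions for the parameter and its sub-components are obtained from the knots of one fit.

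## 1. Introduction

Consider $n$ independent observations from the model

$$Y=X^\top\beta+\sum_{j=1}^J h_j(W_j)+\epsilon,\tag{1.1}$$

where $X\in\mathbb R^p$, each $h_j$ is nondecreasing, and the centered error is independent of the covariates. The dimensions $p$ and $J$ are fixed. The case $J=1$ is the partly linear model of Huang [8], and deleting $X$ gives the additive isotonic model of [1,9]. For each trial value of $\beta$, least squares produces step functions $\hat h_j(\cdot;\beta)$. Their jump positions, which we call knots, are selected by the data and typically number about $n^{1/3}$.

Rates and limit laws for the least squares estimators in (1.1) were obtained in [3,8,18]. The oracle properties in this literature, including that of Mammen and Yu [9], compare function values to first order and do not locate the knots. Cheng, Zhao and Li [4] built an empirical likelihood (EL) on $\hat h_j(\cdot;\beta)$. They stress that this plug-in varies with $\beta$, unlike the one in [7], and they suggest a grid search for the profile EL. Every grid point then calls for a new isotonic fit. This leads to our question: *how do the knots move as $\beta$ runs through a confidence region?*

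In this paper we show that they usually do not move at all. We assume a regular design, Lipschitz components that control the additive dependence of $X$ on $W$, and a smooth light-tailed error density (Conditions C1–C3). For $\delta\ge n^{-1/2}$, the probability that any knot changes within distance $\delta$ of the true value $\beta_0$ is then at most $\delta n^{1/3}$, up to logarithms. Hence, with probability tending to one, the estimator has the same knots as an oracle who knows $\beta_0$, down to the individual observation. Under a nondegeneracy condition on one component (C4), we prove lower bounds that match up to logarithms.

A projection onto a polyhedral cone is linear near almost every point. This fact underlies the degrees-of-freedom results in [11,16] and, for additive models, in [10], but it gives no size for the neighborhood. Stability radii of random linear programs over 0/1 polytopes are studied in [2,5]. We know of no earlier result of this kind for isotonic knots, even for $J=1$. Our upper bound converts the boundary measure of a polyhedron into a volume integral, in the spirit of Gaussian perimeter bounds [12]. Our lower bound borrows the switching method from random graph theory [17].

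Section 2 states the stability results, and Section 3 applies them to EL. Section 4 discusses their limitations. The conditions and all proofs are in the Appendix.

## 2. The stability of the knots

Let $\mathbf Y$ be the response vector and $\mathbf X$ the $n\times p$ design matrix. We identify a function of $W_j$ with its vector of observed values. Define

$$Q_n(\beta)=\min_{h_1,\dots,h_J\ \text{nondecreasing}}\Big\|\mathbf Y-\mathbf X\beta-\sum_jh_j\Big\|^2.\tag{2.1}$$

A minimizing tuple is a *fit at $\beta$*. All fits at $\beta$ have the same residual $r(\beta)$. The function $Q_n$ is convex, and $\hat\beta_n$ denotes a minimizer over $\mathbb R^p$.

Let $R_{ij}$ be the rank of $W_{ij}$ among $W_{1j},\dots,W_{nj}$. A *knot system* is a tuple $A=(A_1,\dots,A_J)$ with $\{0,n\}\subset A_j\subset\{0,\dots,n\}$, and $|A|=\sum_j|A_j|$. The *blocks* of $A_j$ are the sets $\{i:k<R_{ij}\le k'\}$ for consecutive elements $k<k'$ of $A_j$. In the knot system of a fit, $0<k<n$ belongs to $A_j$ exactly when $\hat h_j$ jumps between ranks $k$ and $k+1$.

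Let $V_A$ be the span of all block indicators, and let $P_A$ and $M_A$ be the orthogonal projections onto $V_A$ and $V_A^\perp$. Put $S_j(k;r)=\sum_{i:R_{ij}\le k}r_i$ and

$$N_A=\{r:\ S_j(k;r)\ge0\text{ for all }j,k,\ \text{with equality for }k\in A_j\}.\tag{2.2}$$

By the Kuhn–Tucker conditions, a tuple of nondecreasing functions with knot system $A$ is a fit if and only if its residual lies in $N_A$. Since $N_A\subset V_A^\perp$, we then have

$$r(\beta)=M_A(\mathbf Y-\mathbf X\beta).\tag{2.3}$$

Let $\mathcal E_n(\delta)$ be the event that all fits, at all $\beta$ with $\|\beta-\beta_0\|\le\delta$, have the same knot system. Below, $K$ is a sufficiently large constant depending only on the model, and $n$ is sufficiently large.

**Theorem 2.1.** *Under Conditions C1–C3 in the Appendix, for every $\delta\ge n^{-1/2}$,*

$$P\{\mathcal E_n(\delta)^c\}\le\delta n^{1/3}(\log n)^K.\tag{2.4}$$

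*If C4 also holds, then uniformly in $\delta\ge n^{-1/2}$,*

$$P\{\mathcal E_n(\delta)^c\}\ge(1-o(1))\,\frac{\delta n^{1/3}}{\delta n^{1/3}+(\log n)^K}.\tag{2.5}$$

Thus, under C1–C4, the first change occurs at distance $n^{-1/3+o_P(1)}$, far outside a root-$n$ confidence region. Next let $\mathcal O_n$ be the event that all fits at $\beta_0$ and at all minimizers of $Q_n$ have the same knot system.

**Theorem 2.2.** *Under C1–C3, with probability at least $1-n^{-1/6}(\log n)^K$, the event $\mathcal O_n$ occurs and $Q_n$ has the unique minimizer*

$$\hat\beta_n=(\mathbf X^\top M_A\mathbf X)^{-1}\mathbf X^\top M_A\mathbf Y,\tag{2.6}$$

*where $A$ is the knot system at $\beta_0$. If C4 also holds, then $P(\mathcal O_n^c)\ge n^{-1/6}(\log n)^{-K}$.*

Let $\hat A$ be the knot system of a fit at $\hat\beta_n$, and put $\tilde{\mathbf X}=M_{\hat A}\mathbf X$ and $\tilde{\mathbf Y}=M_{\hat A}\mathbf Y$. Fix $0<\gamma<1/6$, and let $\mathcal B_n=\{\beta:\|\beta-\beta_0\|\le n^{-1/3-\gamma}\}$. The two theorems and (2.3) immediately give the following.

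**Corollary 2.1.** *Under C1–C3, with probability tending to one, every $\beta\in\mathcal B_n$ satisfies*

$$r(\beta)=\tilde{\mathbf Y}-\tilde{\mathbf X}\beta,\qquad Q_n(\beta)=Q_n(\hat\beta_n)+\|\tilde{\mathbf X}(\beta-\hat\beta_n)\|^2.$$

*On the same event, ordinary least squares of $\mathbf Y$ on $\mathbf X$ and the block indicators of a fit at any $\beta\in\mathcal B_n$ returns exactly $\hat\beta_n$.*

These identities have no remainder terms. From a starting value in $\mathcal B_n$, one additive isotonic fit and one linear regression replace the alternation between $\beta$ and the $h_j$ used in [3,4].

## 3. The empirical likelihood confidence region

For vectors $U_1,\dots,U_n\in\mathbb R^p$, the EL statistic is

$$\mathrm{EL}\{U_i\}=-2\log\sup\Big\{\prod_inp_i:\ p_i\ge0,\ \sum_ip_i=1,\ \sum_ip_iU_i=0\Big\}.$$

Let $A(\beta)$ be the knot system of a fit at $\beta$. With rows read as column vectors, define

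$$l_n(\beta)=\mathrm{EL}\{r_i(\beta)(M_{A(\beta)}\mathbf X)_i\},\qquad \tilde l_n(\beta)=\mathrm{EL}\{\tilde X_i(\tilde Y_i-\tilde X_i^\top\beta)\}.$$

The first statistic refits the monotone functions at every $\beta$. The second is Owen's EL for a linear model [14], applied to data computed once. Neither involves a smoothing parameter.

**Theorem 3.1.** *Assume C1–C3, and fix $x>0$. With probability tending to one, $l_n=\tilde l_n$ throughout $\mathcal B_n$ and $\{\beta:\tilde l_n(\beta)\le x\}\subset\mathcal B_n$. Moreover, if $\beta=(\beta^{(1)},\beta^{(2)})$ with $\beta^{(1)}\in\mathbb R^q$, then*

$$\tilde l_n(\beta_0)\xrightarrow{d}\chi^2_p,\qquad \inf_{\beta^{(2)}}\tilde l_n(\beta_0^{(1)},\beta^{(2)})\xrightarrow{d}\chi^2_q.$$

Hence $\{\beta:\tilde l_n(\beta)\le\chi^2_p(\alpha)\}$, with $\chi_p^2(\alpha)$ the upper $\alpha$-quantile, has asymptotic coverage $1-\alpha$. Profiling requires no further isotonic regression.

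**Remark 3.1.** The summands in [4] are $r_i(\beta)\{X_i-\sum_j\hat h_j(W_{ij};\beta)\mathbf 1_p\}$. By Corollary 2.1, they too can be evaluated on $\mathcal B_n$ without refitting, and they have the same sum as ours. However, Lemma A.2 shows that their second-moment matrix at $\beta_0$ tends to $\sigma^2E\{X-\sum_jh_{j0}(W_j)\mathbf 1_p\}^{\otimes2}$. This generally exceeds the limiting variance $\sigma^2\Omega$ of the normalized sum, with $\Omega$ as in C2. Their equation (A.6) therefore fails in general, and the chi-squared calibration in [4] is asymptotically conservative. This is why we use the projected covariates.

## 4. Conclusion

Under C1–C3, profile isotonic regression coincides near $\beta_0$ with one linear regression, with probability tending to one. Under C4 the exponents $1/3$ and $1/6$ in this statement cannot be improved. We have not determined the logarithmic factors. The rate $n^{-1/6}$ is slow, so the knots may well move in small samples. Also, the knots are selected from the data, so the exact identities do not imply exact finite-sample coverage.

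## Appendix

### Regularity conditions C1–C4

The fits depend on the $W_j$ only through ranks. We assume that the $W_j$ have continuous distributions and transform each to be uniform on $[0,1]$. The conditions refer to this scale.

**C1.** Each pair $(W_j,W_{j'})$, $j\ne j'$, has a Lipschitz density. For some $c_0>0$ and all square-integrable $f_j$, we have $\operatorname{Var}\sum_jf_j(W_j)\ge c_0\sum_j\operatorname{Var}f_j(W_j)$.

**C2.** The covariate $X$ is bounded, and $X=\sum_j\zeta_j(W_j)+\eta$, where $E(\eta\mid W_j)=0$ for each $j$ and $\Omega=E\eta\eta^\top$ is positive definite. The true components $h_{j0}$ are Lipschitz, and $\|\zeta_j(w)-\zeta_j(w')\|\le C|h_{j0}(w)-h_{j0}(w')|$.

**C3.** The error is independent of $(X,W)$, has mean zero and variance $\sigma^2$, and satisfies $Ee^{c|\epsilon|}<\infty$ for some $c>0$. It has a positive $C^1$ density $\varphi$ with $|\varphi'(x)/\varphi(x)|\le C(1+|x|)$.

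**C4.** For some $c>0$, $h_{10}(w')-h_{10}(w)\ge c(w'-w)$ whenever $w'\ge w$. The conditional density of $W_1$ given $(X,W_2,\dots,W_J)$ is positive on $[0,1]$, and its logarithm is Lipschitz in $w_1$ uniformly in the conditioning variables.

Pairwise independence, assumed in [4], implies C1. Condition C2 permits flat pieces of $h_{j0}$ on which $\zeta_j$ is flat. Condition C3 covers normal, logistic and centered skew normal errors. The Lipschitz assumption on $h_{j0}$ and the error density are not required in [4].

### Notation and preliminary lemmas

Put $\ell=\log n$, $m=\lceil n^{2/3}\rceil$ and $w(k)=\min(k,n+1-k,m)$. Positive constants $c,C$ depend only on the model, and $a\preceq b$ means $a\le\ell^Cb$ for large $n$. The arrays $\boldsymbol\epsilon,\boldsymbol\eta,\boldsymbol\zeta,\mu$ have rows $\epsilon_i$, $\eta_i^\top$, $\sum_j\zeta_j(W_{ij})^\top$ and $\sum_jh_{j0}(W_{ij})$. Matrices carry the Frobenius norm.

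A *$j$-interval* is a nonempty set $I=\{i:k<R_{ij}\le k'\}$. We associate with it the real intervals $\bar I=(k/n,k'/n]$ and $\tilde I=(W_{(k)j},W_{(k')j}]$, where $W_{(0)j}=0$. Write

$$[z]=\max_{j}\ \max_{j\text{-intervals }I}|I|^{-1/2}\Big\|\sum_{i\in I}z_i\Big\|.$$

Let $T_j(A)$ be the set of vectors that are nondecreasing in $W_j$ within each block of $A_j$. Call $A$ *regular* if

$$\Big\|\sum_jf_j\Big\|^2\ge\frac{c_0}2\sum_j\|f_j\|^2\quad\text{for all centered }f_j\in T_j(A).\tag{A.1}$$

Subsystems of a regular system are regular. Let $g_{jk}$ be the indicator of $\{i:R_{ij}>k\}$. For regular $A$, the constant vector and the $g_{jk}$ with $k\in A_j\setminus\{0,n\}$ are linearly independent. Finally, put

$$D(x,k)=|x-k-\tfrac12|+\tfrac12,\qquad d_j(i)=\min_{k\in A_j}D(R_{ij},k).$$

Thus $d_j(i)$ is the size of the shortest $j$-interval that contains $i$ and has an endpoint in $A_j$.

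We shall repeatedly decompose $f\in T_j(A)$ as follows. On each block $B$, start with the value $f_B$ at the middle rank. Add each increment above the middle times the indicator of the terminal segment of $B$ following it. Subtract each increment below the middle times the indicator of the initial segment preceding it. This gives $f=\sum_I\pm\lambda_I1_I$ with $\lambda_I\ge0$, where $I$ runs over blocks and segments. Since $|f|\ge|f_B|$ on at least half of $B$,

$$f_B^2|B|\le2\|f1_B\|^2,\qquad\|(f-f_B)1_B\|\le3\|f1_B\|.\tag{A.2}$$

Group the sets $I$ into classes $\kappa$. Each block is a class, with $s_\kappa=|B|$. Segments at the same end of the same block with $s_\kappa\le|I|<2s_\kappa$, where $s_\kappa$ is a power of two, form a class. Let $I_\kappa$ be the largest member of $\kappa$ and $\lambda_\kappa$ its total weight. For a class of segments, $|f-f_B|\ge\lambda_\kappa$ on the outermost $s_\kappa$ points. Also, $i\in I_\kappa$ forces $d_j(i)<2s_\kappa$. There are $O(\ell)$ classes per block, so

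$$\#\{\kappa\}\preceq|A|,\qquad\sum_\kappa\lambda_\kappa^2s_\kappa\preceq\|f\|^2,\qquad\sum_{\kappa:\,i\in I_\kappa}\frac1{s_\kappa}\le\frac C{d_j(i)}.\tag{A.3}$$

By the Cauchy–Schwarz inequality,

$$|\langle z,f\rangle|\le\sum_I\lambda_I\Big|\sum_{i\in I}z_i\Big|\preceq[z]\,|A|^{1/2}\|f\|.\tag{A.4}$$

Applying this to the constant and centered components of $P_Az$ gives

$$\|P_Az\|\preceq[z]\,|A|^{1/2}\quad\text{for regular }A.\tag{A.5}$$

Let $G$ be the knot system in which each $G_j$ consists of $n$ and the multiples of $m$ in $[0,n]$. Then $|G|\le Cn^{1/3}$.

**Lemma A.1.** *Under C1–C2, there is an event $\mathcal D$, determined by the covariates, with $P(\mathcal D^c)\preceq n^{-1/3}$, on which the following hold. Here $j\neq j'$, $I$ is any $j$-interval, and $I'$ is any $j'$-interval.*

(a) *$\big|n|\tilde I|-|I|\big|\preceq|I|^{1/2}$, $[\boldsymbol\eta]\preceq1$ and $\|n^{-1}\boldsymbol\eta^\top\boldsymbol\eta-\Omega\|\le n^{-1/4}$.*

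(b) *$|I\cap I'|\preceq1+|I||I'|/n$.*

(c) *The system $G$ is regular. For a constant $C_1$, so is every $A$ with*

$$\rho(A):=\frac{|A|^2}n+\sum_{j\ne j'}\sum_i\frac1{d_j(i)d_{j'}(i)}\le\ell^{-C_1}.$$

(d) *For all $f\in T_{j'}(G)$,*

$$\Big|\sum_{i\in I}f_i\Big|\preceq\|f\|\Big\{\frac{|I|}{\sqrt n}+\Big(1+\frac{|I|}m\Big)^{1/2}\Big\},\qquad\sum_{i\in I}w(R_{ij'})^{-1/2}\preceq1+|I|n^{-1/3}.$$

(e) *No observation has $w(R_{ij})\le2n^{1/3}$ for two different $j$.*

**Proof.** Apply Bernstein's inequality to intervals and rectangles with endpoints in $n^{-1}\mathbb Z$, and recall that the pair densities are bounded. With probability $1-O(n^{-1})$, the number of observations in any interval or two-dimensional rectangle of probability $\pi$ differs from $n\pi$ by $\preceq1+\sqrt{n\pi}$. This gives the first bound in (a). The other two follow from Hoeffding's inequality, applied conditionally on $(W_{ij})_{i\le n}$ for the $j$-interval sums of $\boldsymbol\eta$.

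Put $\Delta(I,I')=|I\cap I'|-nP\{(W_j,W_{j'})\in\bar I\times\bar I'\}$. By (a), the endpoints of $\tilde I$ and $\bar I$ differ by $\preceq n^{-1/2}$. Hence so do the averages of the pair density over $\tilde I\times\tilde I'$ and $\bar I\times\bar I'$. Comparing the areas by (a), we find that $n$ times the probabilities of these rectangles differ by $\preceq(|I||I'|/n)^{1/2}$. Therefore $|\Delta(I,I')|\preceq1+(|I||I'|/n)^{1/2}$, which proves (b). If $I\cap I'=\emptyset$, we also have $|\Delta(I,I')|\le C|I||I'|/n$. Together these bounds give

$$\Delta(I,I')^2\preceq|I||I'|/n+|I\cap I'|.\tag{A.6}$$

For $f\in T_j(A)$, let $\bar f$ be the function on $[0,1]$ equal to $f_i$ on $((R_{ij}-1)/n,R_{ij}/n]$. Define $\bar g$ likewise for $g\in T_{j'}(A)$. Decompose both vectors, and use (A.6), Cauchy–Schwarz and (A.3). With $E$ integrating over a fresh copy of $W$, we get

$$
\begin{aligned}
|\langle f,g\rangle-nE\bar f(W_j)\bar g(W_{j'})|
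&\preceq\sum_{\kappa,\kappa'}\lambda_\kappa\lambda_{\kappa'}\sqrt{s_\kappa s_{\kappa'}}\Big(\frac1n+\frac{|I_\kappa\cap I_{\kappa'}|}{s_\kappa s_{\kappa'}}\Big)^{1/2}\\
&\preceq\rho(A)^{1/2}\|f\|\|g\|.
\end{aligned}
$$

Since $\|f\|^2=nE\bar f(W_j)^2$, Condition C1 gives the criterion in (c).

Given the other observations, the event $\{R_{ij}=k,R_{ij'}=k'\}$ confines $(W_{ij},W_{ij'})$ to a rectangle whose sides are uniform spacings. Each spacing has second moment at most $2/n^2$, so

$$P(R_{ij}=k,\ R_{ij'}=k')\le C/n^2.\tag{A.7}$$

Hence $E\rho(G)\preceq n^{-1/3}$, and Markov's inequality completes (c). A union bound in (A.7) proves (e).

Given $(W_{ij'})_{i\le n}$, the $W_{ij}$ are independent with bounded densities. Let $a_i\in[0,1]$ be weights determined by the ranks $R_{ij'}$. Bernstein's inequality and (a) give $\sum_{i\in I}a_i\preceq1+(|I|/n)\sum_ia_i$ for all $j$-intervals, with probability $1-O(n^{-1})$. The weights $w(R_{ij'})^{-1/2}$ have total $\preceq n^{2/3}$, which gives the second bound in (d). The weights $1/d_{j'}(i)$, computed for $G$, have total $\preceq n^{1/3}$. Decomposing only $f$ and using (A.6) gives

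$$\Big|\sum_{i\in I}f_i\Big|\preceq\frac{|I|\|f\|}{\sqrt n}+\|f\|\Big(\frac{|I||G|}n+\sum_{i\in I}\frac1{d_{j'}(i)}\Big)^{1/2},$$

and the first bound in (d) follows. □

Let $\mathcal N=\{[\boldsymbol\epsilon]\le\ell^2\}$. By Bernstein's inequality, its conditional probability given the covariates is at least $1-n^{-10}$. For a fit, write

$$e=\sum_j\hat h_j-\mu=e_0\mathbf 1+\sum_je_j,$$

where $e_j$ is the centered version of $\hat h_j-h_{j0}$. Ren [15, Remark 2.4] notes that the uniform bound on the components used in [9] lacks a complete proof. We therefore prove the bounds we need directly. The two-stage treatment of the boundary follows an idea in [9].

**Lemma A.2.** *Assume C1–C3. On $\mathcal D\cap\mathcal N$, every fit at every $\beta$ with $\|\beta-\beta_0\|\le\sqrt p\,n^{-1/3}$ satisfies*

$$\sqrt n|e_0|+\sum_j\|e_j\|\preceq n^{1/6},\qquad|e_{j,i}|\preceq w(R_{ij})^{-1/2},$$

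*and $|\langle z,e\rangle|\preceq[z]n^{1/3}$ for all $z$. For a constant $C_2$, its knot system $A$ satisfies*

$$\|M_A\boldsymbol\zeta\|\le\ell^{C_2}n^{1/6}.\tag{A.8}$$

**Proof.** Let $v_j$ be $h_{j0}$ minus its averages over the blocks of $G_j$. Then $\|v_j\|_\infty\preceq n^{-1/3}$. Both $v_j$ and $f_j=e_j+v_j$ are centered elements of $T_j(G)$. Regularity of $G$ and (A.4) give

$$\sqrt n|e_0|+\sum_j\|f_j\|\preceq\|e\|+n^{1/6},\qquad|\langle z,e\rangle|\preceq[z]n^{1/6}(\|e\|+n^{1/6}).$$

The least squares inequality $\|e\|^2\le\langle\boldsymbol\epsilon-\mathbf X(\beta-\beta_0),e\rangle$ now yields $\|e\|\preceq n^{1/6}$. This proves the norm and inner product bounds.

By C2, $\zeta_j=\psi_j\circ h_{j0}$ for a Lipschitz function $\psi_j$ on $\mathbb R$. The array $\psi_j(h_{j0}+e_j)$ is constant on the blocks of $A_j$. Hence $\|M_A\boldsymbol\zeta\|\le C\sum_j\|e_j\|$, which proves (A.8).

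For the pointwise bound, let $R_{ij}=k$, and let $k_0$ be the largest element of $A_j$ less than $k$. Let $I$ be the $j$-interval of ranks in $(k_0,k+w(k)-1]$. Then $|I|\ge w(k)$, and the residuals in $I$ have nonnegative sum by (2.2). On $I$, the function $\hat h_j$ is at least its value at $i$, while $h_{j0}$ exceeds its value at $i$ by $\preceq n^{-1/3}$. Therefore

$$e_{j,i}\preceq n^{-1/3}+|I|^{-1/2}+\sum_{j'\ne j}\frac1{|I|}\Big|\sum_{i'\in I}e_{j',i'}\Big|.\tag{A.9}$$

A reflected interval gives the same bound for $-e_{j,i}$.

If $|I|\ge n^{1/3}$, Lemma A.1(d), applied to $f_{j'}$, bounds the right side of (A.9) by $\preceq w(k)^{-1/2}$. This settles, in particular, every rank with $w(k)\ge n^{1/3}$. If $|I|<n^{1/3}$, all ranks in $I$ have $w\le2n^{1/3}$. Lemma A.1(e) and the case just settled then give $|e_{j',i'}|\preceq n^{-1/6}\le w(k)^{-1/2}$ on $I$. Inserting this in (A.9) finishes the proof. □

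The next lemma places all the knots in one small system that does not depend on $\beta$.

**Lemma A.3.** *Under C1–C3, there is a random knot system $A^*$ which, on $\mathcal D\cap\mathcal N$, contains the knot system of every fit in Lemma A.2. It satisfies*

$$E(|A^*|\mid\text{covariates})\preceq n^{1/3},\qquad P(A^*\text{ is not regular})\preceq n^{-1/6}.$$

**Proof.** We first show that, for $\Lambda\ge1$ and integers $1\le t\le n$,

$$P\{\epsilon_1+\dots+\epsilon_a\ge-\Lambda(1+a/\sqrt t)\text{ for all }a\le t\}\le C\Lambda(\Lambda+\ell)/\sqrt t.\tag{A.10}$$

Put $\tau=\Lambda/\sqrt t$ and $Z_a=\Lambda+\tau a+\sum_{i\le a}\epsilon_i$. Let $T$ be the first time that $Z_a<0$, and let $\pi_a=P(T>a)$. Increasing functions of independent variables are positively correlated [6]. Hence $E(Z_a;T>a)\ge\pi_aEZ_a^+\ge c\sqrt a\,\pi_a$, where we may take $c\le1$. Optional stopping, with the overshoot bounded by $\max_{i\le n}|\epsilon_i|$, gives

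$$c\sqrt a\,\pi_a\le\Lambda+C\ell+\tau\sum_{b=0}^{a-1}\pi_b\qquad(a\le t).$$

Let $t'=\lfloor c^2/(16\tau^2)\rfloor\le t$. If $t'=0$, then (A.10) is trivial. Otherwise $H=\max_{1\le a\le t'}\sqrt a\,\pi_a$ satisfies $cH\le2\Lambda+C\ell+cH/2$. Thus $\pi_t\le H/\sqrt{t'}\le C(\Lambda+\ell)\tau$, proving (A.10). The same bound holds for $-\epsilon_i$.

Set $t_0=t_n=1$ and $t_k=\lceil\min(k,n-k,m)/2\rceil$ for $0<k<n$. The *window* of such a $k$ is the $j$-interval of ranks in $(k-t_k,k+t_k]$. On it we have $w\ge t_k$. By Lemmas A.1(d) and A.2, there is a fixed power $\Lambda$ of $\ell$ such that, on $\mathcal D\cap\mathcal N$, every subinterval $I$ of the window satisfies

$$\sum_{i\in I}|r_i(\beta)-\epsilon_i|\le\Lambda(1+|I|/\sqrt{t_k}).$$

Let $A_j^*$ consist of $0$, $n$, and all $k$ such that, for every $a\le t_k$,

$$\sum_{k<R_{ij}\le k+a}\epsilon_i\ge-\Lambda\Big(1+\frac a{\sqrt{t_k}}\Big),\qquad\sum_{k-a<R_{ij}\le k}\epsilon_i\le\Lambda\Big(1+\frac a{\sqrt{t_k}}\Big).\tag{A.11}$$

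By (2.2), residual sums starting at a knot are nonnegative and those ending at a knot are nonpositive. Thus every knot satisfies (A.11). Given the covariates, the two sides of $k$ are independent, so (A.10) gives $P(k\in A_j^*\mid\text{covariates})\preceq1/t_k$. Summing over $k$ proves the first bound.

Now fix covariates in $\mathcal D$. Consider $k$ in coordinate $j$ and $k'$ in coordinate $j'\neq j$. In the conditions for $k$, replace the errors shared by the two windows with independent copies. By Lemma A.1(b), a sum of length $a$ in (A.11) contains $\preceq1+an^{-1/3}$ shared terms. All errors and copies are bounded by $\ell^2$ outside an event of probability $2n^{-10}$. Outside that event, the modified sums still satisfy (A.11) with a larger power $\Lambda$ of $\ell$. The four one-sided conditions are now independent, so

$$P(k\in A_j^*,\ k'\in A_{j'}^*\mid\text{covariates})\preceq\frac1{t_kt_{k'}}.$$

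When $k$ or $k'$ is $0$ or $n$, this follows from the one-coordinate bound.

For $A^*$ we have $1/d_j(i)\le\sum_{k\in A_j^*}1/D(R_{ij},k)$. Put $\omega(x)=\sum_{k=0}^n1/\{t_kD(x,k)\}$, so that $\sum_x\omega(x)\preceq n^{1/3}$. By (A.7),

$$E\Big[1_{\mathcal D}\sum_i\frac1{d_j(i)d_{j'}(i)}\Big]\preceq\sum_iE\,\omega(R_{ij})\omega(R_{ij'})\preceq n^{-1/3}.$$

Markov's inequality, applied to this sum and to $|A^*|$, gives $P\{\rho(A^*)>\ell^{-C_1}\}\preceq n^{-1/6}$. Lemma A.1(c) completes the proof. □

Call $A$ *good* if it is regular and satisfies (A.8). This property depends only on $A$ and the covariates.

**Lemma A.4.** *On $\mathcal D$, let $A$ be good. Then $N_A$ has nonempty interior in $V_A^\perp$, and $M_Ag_{jk}\ne0$ for $k\notin A_j$. For each $b\in\mathbb R^p$ there is $u_A\in N_A$ with*

$$u_A\pm M_A\mathbf Xb\in N_A,\qquad\|u_A\|\preceq\|b\|(|A|^{1/2}+n^{1/6}).$$

**Proof.** For nonnegative $\lambda=(\lambda_{jk})_{k\notin A_j}$, put $z_\lambda=M_A\sum\lambda_{jk}g_{jk}$. For $u\in V_A^\perp$,

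$$\sum\lambda_{jk}S_j(k;u)=-\langle u,z_\lambda\rangle.$$

We can write $z_\lambda=\sum_jf_j$, where $f_j\in T_j(A)$ is centered and has increments $\lambda_{jk}$ inside the blocks. Regularity gives $\sum_j\|f_j\|\le C\|z_\lambda\|$. In particular, $z_\lambda\ne0$ unless $\lambda=0$. Separating $0$ from the convex hull of the $M_Ag_{jk}$ gives a $u\in V_A^\perp$ with $S_j(k;u)>0$ for all $k\notin A_j$. This proves the first two assertions.

Write $x=M_A\mathbf Xb=\boldsymbol\eta b+v$, where $v=M_A\boldsymbol\zeta b-P_A\boldsymbol\eta b$. By (A.5) and (A.8), $\|v\|\preceq\|b\|(|A|^{1/2}+n^{1/6})$. The vector $x$ sums to zero on every block. Hence $|S_j(k;x)|=|\sum_{i\in I}x_i|$, where $I$ is the segment attached to the increment at $k$ in the decomposition of $f_j$. Therefore

$$\sum_k\lambda_{jk}|S_j(k;x)|\le\sum_I\lambda_I\Big|\sum_{i\in I}\eta_i^\top b\Big|+\sum_B\sum_{i\in B}|f_{j,i}-f_{j,B}|\,|v_i|.$$

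By (A.2) and (A.4), the sum of the right sides over $j$ is at most $H\|z_\lambda\|$, for some $H\preceq\|b\|(|A|^{1/2}+n^{1/6})$ not depending on $\lambda$.

Let $u$ range over the ball of radius $H$ in $V_A^\perp$, and $\lambda$ over the probability simplex. The minimax theorem gives

$$\max_u\min_\lambda\sum\lambda_{jk}\{S_j(k;u)-|S_j(k;x)|\}=\min_\lambda\Big\{H\|z_\lambda\|-\sum\lambda_{jk}|S_j(k;x)|\Big\}\ge0.$$

Any maximizer serves as $u_A$. □

### Proof of the upper bound in Theorem 2.1

We may assume $\delta\le n^{-1/3}$. Fix $b$ with $\|b\|=\sqrt p\,\delta$, condition on covariates in $\mathcal D$, and consider the path

$$y_t=\mathbf Y-\mathbf X(\beta_0+tb)=\mu+\boldsymbol\epsilon-t\mathbf Xb,\qquad0\le t\le1.$$

Let $F_A\subset V_A$ be the cone of sums of nondecreasing functions with knots contained in $A$. For good $A$, the orthogonal sum $\mathcal K_A=F_A+N_A$ is a full-dimensional polyhedral cone. Call $F_A+\partial N_A$ its *wall*, the boundary being taken in $V_A^\perp$.

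An interior point of $\mathcal K_A$ has a fit with knot system $A$, and $A$ is exactly the zero set of the partial sums of its residual. Thus these cones have disjoint interiors.

*Step 1: a change of knots forces the path to meet a wall.* Suppose that $\mathcal N$ holds and $A^*$ is regular. All knot systems along the path are then good. The fitted sum is continuous in $t$ and lies in $V_{A^*}$. By linear independence, the jumps of its components are unique and continuous in $t$.

If the knot system is not constant, it fails to be locally constant at some $t^*$. Let $A$ be the system at $t^*$. By continuity, all its knots persist nearby. Hence some $k\notin A_j$ is a knot at times arbitrarily close to $t^*$. The residual at $t^*$ then has $S_j(k;r)=0$. Since $M_Ag_{jk}\neq0$, the point $y_{t^*}$ lies on the wall of $\mathcal K_A$.

*Step 2: the probability of meeting one wall.* Let $\varphi_t$ be the density of $y_t$, and put $\xi_i=-\varphi'(\epsilon_i)/\varphi(\epsilon_i)$. Let $\Phi$ be a facet of $N_A$, with inward unit normal $\nu_\Phi\in V_A^\perp$. By a change of variables, the path meets $F_A+\Phi$ with probability

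$$|\langle\nu_\Phi,\mathbf Xb\rangle|\int_0^1\Big(\int_{F_A+\Phi}\varphi_t\Big)dt,$$

where the inner integral is with respect to surface measure. Lemma A.4 gives $|\langle\nu_\Phi,\mathbf Xb\rangle|\le\langle\nu_\Phi,u_A\rangle$.

The remaining facets of $\mathcal K_A$ have normals in $V_A$, which are orthogonal to $u_A$. The divergence theorem therefore gives

$$\sum_\Phi\langle\nu_\Phi,u_A\rangle\int_{F_A+\Phi}\varphi_t=-\int_{\mathcal K_A}\langle u_A,\nabla\varphi_t\rangle=E(\langle u_A,\xi\rangle;\ y_t\in\mathcal K_A).$$

There is no term at infinity: $\varphi_t$ and its gradient are integrable, so $\varphi_t$ vanishes at infinity on almost every line parallel to $u_A$. Summing over good $A$ yields

$$P(\text{the path meets a wall})\le\int_0^1\sum_{A\text{ good}}E(\langle u_A,\xi\rangle;\ y_t\in\mathcal K_A)\,dt.\tag{A.12}$$

*Step 3: summing over the cones.* Given the covariates, the $u_A$ are fixed, while the $\xi_i$ are independent, centered and sub-exponential. There are at most $\{J(n+1)\}^a$ systems with $|A|=a$. Truncation at $\ell^2$, Hoeffding's inequality and a union bound show that, with probability at least $1-n^{-10}$,

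$$|\langle u_A,\xi\rangle|\preceq\|u_A\|\,|A|^{1/2}\preceq\delta(|A|+n^{1/3})\quad\text{for all good }A.$$

For each $t$, almost surely at most one good $A$ has $y_t\in\mathcal K_A$, and on $\mathcal N$ this $A$ is contained in $A^*$. By Cauchy–Schwarz, the two exceptional events contribute $\preceq\delta n\cdot n^{-5}$ to the integrand of (A.12). By Lemma A.3, the right side of (A.12) is therefore $\preceq\delta n^{1/3}$.

*Step 4: from segments to the ball.* Apply this bound to the $2p$ vectors $b$ of length $\sqrt p\,\delta$ along the coordinate axes. Outside an event of probability $\preceq\delta n^{1/3}+n^{-1/6}$, the events $\mathcal D$ and $\mathcal N$ hold, $A^*$ is regular, and all $2p$ endpoints have one knot system $A$.

The set $\operatorname{relint}(F_A)+N_A$ is convex. Hence every $\beta$ in the convex hull of the endpoints has a fit with knot system $A$. Regularity of $A^*$ makes the jumps of that fit unique. The hull contains the ball of radius $\delta$, and $n^{-1/6}\le\delta n^{1/3}$. This proves (2.4). □

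### Proof of the first assertion of Theorem 2.2

Outside an event of probability $\preceq n^{-1/6}$, the events $\mathcal D$ and $\mathcal N$ hold, $A^*$ is regular, $|A^*|\le\sqrt n$ and $\|\boldsymbol\eta^\top\boldsymbol\epsilon\|\le\ell\sqrt n$. Let $A$ and $r=\boldsymbol\epsilon-e$ belong to the fit at $\beta_0$. By (A.5) and (A.8),

$$\|M_A\mathbf X-\boldsymbol\eta\|\preceq|A^*|^{1/2}+n^{1/6}.\tag{A.13}$$

Thus $\|n^{-1}\mathbf X^\top M_A\mathbf X-\Omega\|\preceq n^{-1/4}$.

For each column $z$ of $\boldsymbol\zeta$, the vectors $C\mu\pm z$ are sums of nondecreasing functions, by C2. Their inner products with $r$ are therefore nonpositive. Since $r$ is orthogonal to the fitted sum,

$$|\langle r,z\rangle|\le-C\langle r,\mu\rangle=C\langle r,e\rangle\le C\langle\boldsymbol\epsilon,e\rangle\preceq n^{1/3}.$$

Lemma A.2 also gives $\|\boldsymbol\eta^\top e\|\preceq n^{1/3}$. Hence $\|\mathbf X^\top r-\boldsymbol\eta^\top\boldsymbol\epsilon\|\preceq n^{1/3}$.

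Let $\tilde\beta$ be the right side of (2.6), so that $\tilde\beta-\beta_0=(\mathbf X^\top M_A\mathbf X)^{-1}\mathbf X^\top r$. On the above event, $\|\tilde\beta-\beta_0\|<\delta:=\ell^Cn^{-1/2}$. We also recover the usual expansion

$$\sqrt n(\tilde\beta-\beta_0)=\Omega^{-1}n^{-1/2}\boldsymbol\eta^\top\boldsymbol\epsilon+o_P(1)\xrightarrow{d}N(0,\sigma^2\Omega^{-1}).\tag{A.14}$$

On $\mathcal E_n(\delta)$, the function $Q_n$ agrees on the ball of radius $\delta$ with the strictly convex quadratic $\|M_A(\mathbf Y-\mathbf X\beta)\|^2$. The minimizer $\tilde\beta$ of this quadratic is interior to the ball. Since $Q_n$ is convex, $\tilde\beta$ is its unique global minimizer, and $\mathcal O_n$ holds. Now apply (2.4). □

### Proof of the lower bounds in Theorems 2.1 and 2.2

For any sample, let $r=r(\beta_0)$, $A_j^0=\{k:S_j(k;r)=0\}$ and $\mathbf X^0=M_{A^0}\mathbf X$. We treat two cases together.

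- For Theorem 2.1, take $\mathcal E=\mathcal E_n(\delta)$ and a fixed $b$ of norm $\delta$. By monotonicity we may assume $\delta\le n^{-1/4}$.
- For Theorem 2.2, take $\mathcal E=\mathcal O_n$, $\delta=n^{-1/2}$ and $b=(\mathbf X^{0\top}\mathbf X^0)^{-1}\mathbf X^\top r$. Set $b=0$ if the inverse does not exist.

Call $i$ *fragile* if $0<r_i<(\mathbf X^0b)_i$.

Suppose that a sample lies in $\mathcal E$, has a fit at $\beta_0$ with knot system $A^0$, and has $\mathbf X^0$ of full rank. Then $r(\beta_0+b)=r-\mathbf X^0b\in N_{A^0}$. In the second case this uses the normal equation $\mathbf X^\top r(\hat\beta_n)=0$, which together with (2.3) gives $\hat\beta_n=\beta_0+b$. By (2.2), in such a sample

$$\text{no fragile index comes first in its block of }A_1^0.\tag{A.15}$$

*Step 1: there are many fragile indices.* With probability $1-o(1)$, the events $\mathcal D$ and $\mathcal N$ hold, $A^*$ is regular, $|A^*|\preceq n^{1/3}$, and $y_0$ avoids the boundaries of all the cones $\mathcal K_A$. Then $A^0$ is the knot system at $\beta_0$, and $\mathbf X^0$ has full rank.

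Since $\eta$ is bounded and centered and $\Omega$ is positive definite, there are $c_1,c_2>0$ with $P(\eta^\top\theta\ge3c_1)\ge2c_2$ for every unit vector $\theta$. Fix a sufficiently fine finite net of unit vectors. With probability $1-o(1)$, each set $\mathcal U_\theta=\{i:\eta_i^\top\theta\ge3c_1\}$, for $\theta$ in the net, has at least $c_2n$ members.

Suppose that $\|b\|\ge\delta$, and take $\theta$ nearest to $b/\|b\|$. Then $\eta_i^\top b\ge2c_1\|b\|$ on $\mathcal U_\theta$. By (A.13), $(\mathbf X^0b)_i\ge c_1\delta$ for all but $\preceq n^{1/3}$ members of $\mathcal U_\theta$.

Round the intercept and the levels of the centered fitted components, so as to approximate $e$ by a vector $e^*$ with $\|e-e^*\|_\infty\le c_1\delta/4$. There are $\preceq n^{1/3}$ knots, and Lemma A.2 bounds the levels. Thus $e^*$ belongs to a family, determined by the covariates, of at most $\exp(\ell^Cn^{1/3})$ vectors of norm $\preceq n^{1/4}$.

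Each vector in this family has only $o(n)$ coordinates exceeding one in absolute value. At the other coordinates, the events

$$c_1\delta/3\le\epsilon_i-e_i^*\le2c_1\delta/3$$

are conditionally independent, with probabilities at least $c\delta$ by C3. By Chernoff's bound, at least $cn\delta$ of them occur in $\mathcal U_\theta$, except with probability $e^{-cn\delta}\le e^{-c\sqrt n}$. A union bound makes this simultaneous over the family and the net. For the rounded fit, each such event implies $0<r_i<c_1\delta$.

We have obtained an event $\mathcal G$, with $P(\mathcal G)\ge P(\|b\|\ge\delta)-o(1)$ uniformly in $\delta$, on which all the above properties hold and there are at least $c_3n\delta$ fragile indices.

On $\mathcal G$, consider two ranks with $w=m$ in one block of $A_1^0$. Lemma A.2 and C4 show that their $W_1$-values differ by $\preceq n^{-1/3}$. At most $2m$ ranks have $w<m$. By Lemma A.1(a), every block of $A_1^0$ therefore has at most $L=\ell^Cm$ members and has $W_1$-range $\preceq n^{-1/3}$.

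*Step 2: switching.* Take a sample in $\mathcal E\cap\mathcal G$ and a fragile index $i$. Reassign the values of $W_1$ within the block of $i$, so that $i$ comes first and the other members keep their relative order. Leave all other variables, including the responses, unchanged.

The fitted vectors remain nondecreasing, with the same knots. Each partial sum that changes becomes $r_i$ plus an old partial sum, and so is strictly positive. By (2.2), the same vectors are a fit for the new sample. Moreover, $r$, $A^0$, $\mathbf X^0$, $b$ and the set of fragile indices are unchanged.

In the new sample exactly one fragile index, namely $i$, comes first in its block of $A_1^0$. By (A.15), the new sample is outside $\mathcal E$. It determines $i$, and there are at most $L$ choices for the old position of $i$. Thus it arises from at most $L$ switchings.

Condition on $(X_i,Y_i,W_{i2},\dots,W_{iJ})_{i\le n}$ and on the unordered set of $W_1$-values. The probability of an assignment of these values is proportional to the product, over the observations, of the conditional density in C4 and the error density. A switching displaces the $W_1$-values by a total of $\preceq n^{-1/3}$. Since $\max_i|\epsilon_i|\le\ell^2$, Conditions C2–C4 show that it changes the logarithm of this product by $\preceq n^{-1/3}$. The new assignment therefore has at least half the probability of the old one.

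Counting the switchings with these weights gives

$$\tfrac12c_3n\delta\,P(\mathcal E\cap\mathcal G)\le L\,P(\mathcal E^c),\qquad\text{so}\qquad P(\mathcal E^c)\ge\frac{P(\mathcal G)}{1+2L/(c_3n\delta)}.$$

Here $L/(n\delta)\preceq1/(\delta n^{1/3})$. In the first case $P(\mathcal G)\to1$, which proves (2.5). In the second case $\liminf P(\mathcal G)>0$ by (A.14), which proves the lower bound in Theorem 2.2. □

### Proof of Theorem 3.1

The equality $l_n=\tilde l_n$ on $\mathcal B_n$ follows from Theorems 2.1 and 2.2. For the rest we use the expansion in Owen's proof [13, Theorem 1]. If $\max_i\|U_i\|=o(\sqrt n)$, $\sum_iU_i=O(\sqrt n)$, and $n^{-1}\sum_iU_iU_i^\top$ tends to a positive definite matrix $\Gamma$, then

$$\mathrm{EL}\{U_i\}=n^{-1}\Big(\sum_iU_i\Big)^\top\Gamma^{-1}\Big(\sum_iU_i\Big)+o(1).$$

Put $U_i(\beta)=\tilde X_i(\tilde Y_i-\tilde X_i^\top\beta)$. By Corollary 2.1, Lemmas A.2–A.3 and (A.13), with probability tending to one and uniformly on $\mathcal B_n$,

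$$\|\tilde{\mathbf X}-\boldsymbol\eta\|+\|r(\beta)-\boldsymbol\epsilon\|\preceq n^{1/6},\qquad\|r(\beta)\|_\infty\preceq1.$$

Hence $\sum_i\|U_i(\beta)-\eta_i\epsilon_i\|^2\preceq n^{1/3}$. This verifies the first and third conditions uniformly, with $\Gamma=\sigma^2\Omega$. Also, $\sum_iU_i(\beta)=\tilde{\mathbf X}^\top\tilde{\mathbf X}(\hat\beta_n-\beta)$. For each fixed $H$ we obtain, uniformly for $\|\beta-\beta_0\|\le Hn^{-1/2}$,

$$\tilde l_n(\beta)=n\sigma^{-2}(\beta-\hat\beta_n)^\top\Omega(\beta-\hat\beta_n)+o_P(1).\tag{A.16}$$

It remains to exclude distant values of $\beta$. If $\tilde l_n(\beta)\le x$, the optimal weights satisfy $\sum_i\{np_i-1-\log(np_i)\}\le x/2$. Thus $np_i\ge1/C_x$ and $\sum_i(np_i-1)^2\le C_x$, for a constant $C_x$. Since $\sum_iU_i(\hat\beta_n)=0$,

$$\Big(\sum_inp_i\tilde X_i\tilde X_i^\top\Big)(\beta-\hat\beta_n)=\sum_i(np_i-1)U_i(\hat\beta_n).$$

The right side is $O_P(\sqrt n)$ by Cauchy–Schwarz, uniformly over such weights. Therefore the whole set $\{\tilde l_n\le x\}$ lies within $O_P(n^{-1/2})$ of $\hat\beta_n$, and hence inside $\mathcal B_n$ with probability tending to one.

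Equations (A.14) and (A.16) give $\tilde l_n(\beta_0)\xrightarrow{d}\chi_p^2$. The profile infimum is at most $\tilde l_n(\beta_0)=O_P(1)$, so it may be restricted to a root-$n$ neighborhood. Minimizing the quadratic form in (A.16) over $\beta^{(2)}$ and using (A.14) gives the limit $\chi_q^2$. □

## References

[1] P. Bacchetti, Additive isotonic models, Journal of the American Statistical Association 84 (1989) 289–294.

[2] R. Beier, B. Vöcking, Typical properties of winners and losers in discrete optimization, SIAM Journal on Computing 35 (2006) 855–881.

[3] G. Cheng, Semiparametric additive isotonic regression, Journal of Statistical Planning and Inference 139 (2009) 1980–1991.

[4] G. Cheng, Y. Zhao, B. Li, Empirical likelihood inferences for the semiparametric additive isotonic regression, Journal of Multivariate Analysis 112 (2012) 172–182.

[5] M.P. Friedlander, Smoothed analysis of stability radii over 0/1 polytopes, arXiv:2611.01584, 2026.

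[6] T.E. Harris, A lower bound for the critical probability in a certain percolation process, Proceedings of the Cambridge Philosophical Society 56 (1960) 13–20.

[7] N.L. Hjort, I.W. McKeague, I. Van Keilegom, Extending the scope of empirical likelihood, Annals of Statistics 37 (2009) 1079–1111.

[8] J. Huang, A note on estimating a partly linear model under monotonicity constraints, Journal of Statistical Planning and Inference 107 (2002) 343–351.

[9] E. Mammen, K. Yu, Additive isotone regression, IMS Lecture Notes–Monograph Series 55 (2007) 179–195.

[10] M.C. Meyer, Semi-parametric additive constrained regression, Journal of Nonparametric Statistics 25 (2013) 715–730.

[11] M. Meyer, M. Woodroofe, On the degrees of freedom in shape-restricted regression, Annals of Statistics 28 (2000) 1083–1104.

[12] F. Nazarov, On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure, in: Geometric Aspects of Functional Analysis, Lecture Notes in Mathematics 1807, Springer, 2003, pp. 169–187.

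[13] A.B. Owen, Empirical likelihood ratio confidence regions, Annals of Statistics 18 (1990) 90–120.

[14] A.B. Owen, Empirical likelihood for linear models, Annals of Statistics 19 (1991) 1725–1747.

[15] H. Ren, Statistical inference for additive monotone models under the fixed lattice design, arXiv:2609.08448, 2026.

[16] R.J. Tibshirani, J. Taylor, Degrees of freedom in lasso problems, Annals of Statistics 40 (2012) 1198–1232.

[17] N.C. Wormald, Models of random regular graphs, in: Surveys in Combinatorics, Cambridge University Press, 1999, pp. 239–298.

[18] K. Yu, On partial linear additive isotonic regression, Journal of the Korean Statistical Society 43 (2014) 11–17.
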